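# Newton Sketch Below the Embedding Threshold: Worst-case Iteration Counts for the SJLT and the SRHT

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the worst-case iteration count of the Newton sketch with backtracking depends on the sketch size $m$. The worst case is over self-concordant composite problems with effective dimension at most $k$, initial gap at most one, and arbitrary condition number. Suppose that $m$ is at least a large constant times $k$. With the sparse Johnson–Lindenstrauss transform (SJLT, one nonzero per column), halving the gap takes $\exp(\Theta(k^2/m))$ expected iterations, up to a constant factor. With the subsampled randomized Hadamard transform (SRHT, unpermuted and sampled with replacement), the count is $\exp(k e^{-\Theta(m/k)})$. The upper bounds rest on two new estimates for the probability that an undersized sketch succeeds.

Consequently, the SJLT size of order $k^2$ used by Lacotte, Wang and Pilanci is necessary for a bounded iteration count, and their SRHT size of order $k$ is insufficient. At that SRHT size, backtracking and exact line search can both need $\Omega(\kappa)$ iterations, for condition numbers $\kappa$ up to $e^{c\sqrt k}$. We also give ridge regression problems with polynomial condition number on which their adaptive method reaches size $\Omega(k^2)$ with the SJLT and $\Omega(k\log k)$ with the SRHT.

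## 1. Introduction

We work in the setting of Lacotte, Wang & Pilanci (2021), henceforth LWP. The problem is
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\ \{f(x):=f_0(x)+g(x)\},\tag{1}$$
where $f_0$ and $g$ are closed, convex and self-concordant, and $\nabla^2g\succeq\mu I$ with $\mu>0$. A matrix $A(x)\in\mathbb R^{n\times d}$ with $A(x)^\top A(x)=\nabla^2f_0(x)$ is available. The Newton sketch (Pilanci & Wainwright, 2017) draws a fresh random $S_t\in\mathbb R^{m\times n}$ at each iteration and sets
$$x_{t+1}=x_t-s_tH_{S_t}(x_t)^{-1}\nabla f(x_t),\qquad H_S(x):=A(x)^\top S^\top SA(x)+\nabla^2g(x).\tag{2}$$

LWP give convergence guarantees that involve no condition number. Their sketch sizes depend on the effective dimension
$$\overline d_\mu:=\sup_{f(x)\le f(x_0)}d_\mu(x),\qquad d_\mu(x):=\operatorname{tr}\big(\nabla^2f_0(x)(\nabla^2f_0(x)+\mu I)^{-1}\big).$$
At constant accuracy and confidence, the stated sizes are of order $\overline d_\mu^{\,2}$ for the SJLT and $\overline d_\mu$ for the SRHT.

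Their analysis asks every sketched Hessian to approximate the true one spectrally. The algorithm might need much less. Every sketch gives a descent direction, the line search limits the damage from a bad one, and the next sketch is independent. We ask how many iterations a smaller sketch really costs.

**Contributions.** Our first contribution is a pair of upper and lower bounds for each embedding, matching up to the constants in the exponents (Corollary 1 and Table 1). The lower bounds allow adaptive sketch sizes. They also allow arbitrary step sizes from a fixed grid, even chosen with knowledge of future sketches, provided that the iterates stay in the initial sublevel set.

Our second contribution is the probabilistic tool behind the upper bounds. Classical embedding theorems give a success probability $1-\beta$, which is vacuous once $\beta>1$. We obtain $e^{-O(1+\beta)}$, for all sketch sizes above a constant multiple of the effective dimension (Theorems 1 and 2). The approximation is two-sided for the SJLT and one-sided for row sampling.

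Our third contribution concerns moderate condition numbers. With an SRHT of size proportional to $\overline d_\mu$, the iteration count can be linear in the condition number, as for gradient descent (Theorem 5). The adaptive method of LWP can be forced to grow its sketch to the order of the embedding threshold (Theorem 6). These examples contradict the linear-rate SRHT statements in Theorems 2 and 3 of LWP.

**Other related works.** For *subspace embeddings* of dimension $k$, both thresholds are known. The SJLT needs $\Theta(k^2)$ rows (Nelson & Nguyễn, 2013a,b; Li & Liu, 2022), and the SRHT needs $\Theta(k\log k)$ rows (Tropp, 2011; Cohen et al., 2015). We use the birthday and coupon-collector subspaces from this literature. Tropp's example already shows that the SRHT bound in Lemma 1 of LWP lacks a logarithm. It does not show that an iteration with fresh sketches and line search is slow.

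Sharp rates for sketched Newton iterations are known for Gaussian and leverage-score-sparsified sketches (Lacotte & Pilanci, 2019; Dereziński et al., 2021). Asymptotic rates are known for a variant of the SRHT (Lacotte et al., 2020). Recent work treats the optimal sparsity of embeddings (Heidary, 2026), the failure of constant-sparsity injections (Huang et al., 2026), and the minimax error of a single sketched solve (Epperly & Webber, 2026). We know of no earlier matching bounds in the regime where the sketch fails with overwhelming probability.

Our proofs of Theorems 1 and 2 use the barrier method of Batson et al. (2012). High inverse powers as potentials come from Allen-Zhu et al. (2015) and Lee & Sun (2015), and resolvent supermartingales from Cohen et al. (2016). Those works construct data-dependent sparsifiers. We use barriers to tilt an oblivious distribution, and we bound the entropy cost of the tilt. That a lower spectral bound and isotropy can replace a two-sided embedding is the theme of Camaño et al. (2025).

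### 1.1. Notations and background

Throughout, $k\ge4$ is an integer, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Delta:=f(x_0)-f(x^*)$. The letter $K$ denotes a large constant that may change between statements. It is universal unless we say otherwise.

The **SJLT** has independent columns, uniform on $\{\pm e_1,\dots,\pm e_m\}$.

The **SRHT** is $S=\sqrt{n/m}\,\Pi W_nD$. Here $n$ is a power of two, $W_n$ is the orthogonal Walsh–Hadamard matrix, $D$ is diagonal with independent uniform signs, and $\Pi$ samples $m$ rows uniformly with replacement. Our lower bounds also hold for sampling without replacement. They do not cover variants that randomly permute the coordinates or repeat the transform.

**Backtracking** has fixed parameters $a\in(0,1/2]$ and $b\in(0,1)$. Along a direction $v$, it takes the largest $s\in\{1,b,b^2,\dots\}$ with $f(x+sv)\le f(x)+as\nabla f(x)^\top v$.

### 1.2. Organization of the paper

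Section 2 gives the probability estimates. Section 3 gives the iteration bounds, and Section 4 treats the adaptive method. Proofs are in Appendix A, and the standard facts that they use are in Appendix B.

## 2. Preliminaries

Fix $x$, and write $H=\nabla^2f(x)$ and $M=A(x)H^{-1/2}$. As in LWP, we have $\|M\|\le1$, $\|M\|_F^2\le d_\mu(x)$ and
$$C_S:=H^{-1/2}H_SH^{-1/2}=I+M^\top(S^\top S-I)M.$$

For the SJLT, the second-moment method bounds the probability that $\|C_S-I\|>\varepsilon$ by $O(k^2/(\varepsilon^2m))$. The next result shows that the same quantity controls the success probability when it is large.

**Theorem 1 (Success probability for independent columns).** *Let $\|M\|\le1$, $\|M\|_F^2\le k$ and $\varepsilon\in(0,1]$. Let the columns of $S$ be independent, symmetrically distributed unit vectors with covariance $I_m/m$, as for the SJLT. If $m\ge Kk/\varepsilon^2$, then*
$$\mathbb P\big(\|M^\top(S^\top S-I)M\|\le\varepsilon\big)\ge\frac1{16}\exp\Big(-\frac{Kk^2}{\varepsilon^2m}\Big).$$

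The second result extends the lower matrix Chernoff bound in the same way. It also controls one prescribed empirical mean, which will replace an upper spectral bound.

**Theorem 2 (Success probability for row sampling).** *For every $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ with the following property. Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. on a finite set. Let $u(\xi)\in\mathbb R^d$ satisfy $\|u(\xi)\|^2\le L$ and $\Sigma:=\mathbb E\,u(\xi)u(\xi)^\top\preceq I$, and let $\varphi(\xi)\ge0$. If $m\ge KL$, then with probability at least $\frac1{16}\exp(-KLe^{-m/(KL)})$,*
$$\frac1m\sum_{i=1}^mu(\xi_i)u(\xi_i)^\top\succeq\Sigma-\varepsilon I\qquad\text{and}\qquad\frac1m\sum_{i=1}^m\varphi(\xi_i)\le8\,\mathbb E\varphi(\xi).$$

For a unit vector $y$, the event that guarantees progress is
$$\boxed{\mathcal G_{x,y}:=\{C_S\succeq I/2,\ \ y^\top C_Sy\le9\}.}$$

**Lemma 1 (Probability of a useful sketch).** *If $d_\mu(x)\le k$ and $m\ge Kk$, then $\mathbb P(\mathcal G_{x,y})\ge p(k,m)$ for every unit vector $y$, where*
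$$p(k,m):=\begin{cases}\frac1{32}\exp(-Kk^2/m)&\text{for the SJLT,}\\[2pt] \frac1{32}\exp(-Kke^{-m/(Kk)})&\text{for the SRHT.}\end{cases}$$

## 3. Iteration complexity of the effective dimension Newton sketch

**Theorem 3 (Upper bound).** *Suppose that $\overline d_\mu\le k$, $m\ge Kk$ and $\delta\in(0,1/2]$. The Newton sketch with backtracking reaches $f(x_t)-f(x^*)\le\delta\min\{1,\Delta\}$ in an expected number of iterations at most*
$$\frac K{ab}\cdot\frac{\Delta+\log(1/\delta)}{p(k,m)}.$$

This bound credits no progress to a sketch outside $\mathcal G_{x,y}$. We show next that, in the worst case, this loses only constants in the exponents.

### 3.1. A hard ridge regression problem

**Example 1.** We first choose a matrix $U\in\mathbb R^{n\times h}$ with orthonormal columns.

- For the SJLT, let $h=k$ and $U=[e_1,\dots,e_k]$, with $n>k$.
- For the SRHT, let $h$ be the largest power of two not exceeding $k$. Let $n=hr\ge2m$, where $r\ge2$ is a power of two, and let $U=I_h\otimes e_1$.

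For $\theta\in(0,1)$ and $x=(w,z)\in\mathbb R^h\times\mathbb R$, set
$$A=\sqrt{1-\theta}\,[\,U\ \ 0\,],\qquad f(x)=\tfrac12\|Ax\|^2+\tfrac\theta2\|x\|^2=\tfrac12\|w\|^2+\tfrac\theta2z^2.$$
Then $x^*=0$, $\mu=\theta$ and $\overline d_\mu=(1-\theta)h\le k$. The condition number is $\kappa=1/\theta$. With $Z_t=U^\top S_t^\top S_tU$, the update (2) becomes
$$w_{t+1}=F(s_t,Z_t)w_t,\qquad z_{t+1}=(1-s_t)z_t,\qquad F(s,Z):=I-s\big(\theta I+(1-\theta)Z\big)^{-1}.\tag{3}$$

The coordinate $z$ makes progress only when the steps add up to order one. However, a large step multiplies the component of $w_t$ in $\ker Z_t$ by about $s_t/\theta$.

**Lemma 2 (Singular sketches).** *In Example 1, consider a sketch with at most $m$ rows. All nonzero eigenvalues of $Z=U^\top S^\top SU$ are at least $1/m$. Moreover, $Z$ is nonsingular with probability at most $\pi(k,m)$, where $\pi(k,m):=0$ if $m\le k/2$, and otherwise*
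$$\pi(k,m):=\begin{cases}\exp(-k^2/(4m))&\text{for the SJLT,}\\[2pt] \exp(-\frac k2e^{-6m/k})&\text{for the SRHT.}\end{cases}$$

Call a set $\mathcal B\subset[0,\infty)$ a *$\Gamma$-grid* if it contains $0$ and has at most $\Gamma$ points in every interval $[u,2u]$ with $u>0$. Examples are the backtracking steps together with $0$, and the nonnegative floating-point numbers with a fixed mantissa length. A run of (2) is *admissible* if:

1. each $S_t$ is a fresh sketch, whose size $m_t\le m$ is determined by the earlier sketches;
2. each $s_t$ lies in $\mathcal B$, and $f(x_t)\le f(x_0)$ for all $t$.

The steps may depend on the problem and on all past and future sketches.

**Theorem 4 (Lower bound).** *Let $m,T,\Gamma\ge1$ be integers and let $\mathcal B$ be a $\Gamma$-grid. For either embedding, there are an instance of Example 1 with $\kappa\le(2km\Gamma T)^{KT}$ and a starting point with $\Delta=1$ such that every admissible run satisfies*
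$$\mathbb P\Big(\min_{t\le T}f(x_t)-f(x^*)\le\Delta/2\Big)\le T\,\pi(k,m)+0.01.$$

### 3.2. Complexity guarantees

Consider the expected number of iterations that the Newton sketch with backtracking needs to halve the gap. Let $T^*(k,m)$ be its supremum over all problems (1) and starting points with $\overline d_\mu\le k$ and $0<\Delta\le1$.

**Corollary 1 (Worst-case iteration count).** *There is $K=K(a,b)$ such that, for $m\ge Kk$,*
$$\tfrac16e^{k^2/(4m)}\le T^*(k,m)\le Ke^{Kk^2/m}\qquad\text{for the SJLT,}$$
$$\tfrac16\exp\big(\tfrac k2e^{-6m/k}\big)\le T^*(k,m)\le K\exp\big(Kke^{-m/(Kk)}\big)\qquad\text{for the SRHT.}$$
*For every $T\ge K^2$, the least $m$ with $T^*(k,m)\le T$ has the order shown in Table 1.*

**Table 1.** Sketch sizes for halving the gap, with no bound on the condition number.

| Embedding | Size stated by LWP for constant $T$ | Necessary and sufficient size for $T$ expected iterations |
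|---|---|---|
| SJLT | $O(k^2)$ | $\Theta\big(k+k^2/\log T\big)$ |
| SRHT | $O(k)$ | $\Theta\big(k\log(2+k/\log T)\big)$ |

Even polynomially many iterations save only a factor $\log k$ for the SJLT, and only a constant factor for the SRHT.

In Theorem 4, $\log\kappa$ grows almost linearly with $T$. For the SRHT with the usual line searches, a much smaller condition number suffices. The mechanism resembles the zigzag of steepest descent: whenever $w_t$ becomes small, the line search takes a step that makes it large again.

**Theorem 5 (Linear dependence on the condition number).** *Let $k$ be a power of two, $m\ge k$ and $q:=e^{-3m/k}$. In Example 1 for the SRHT, start from any point with $\|w_0\|^2=\theta$ and $\theta z_0^2=1$. Use backtracking or exact line search, with sketch sizes $m_t\in[k,m]$ determined by the past. For every integer $1\le T\le bq^2\kappa/8000$, the gap is not halved in the first $T$ iterations, with probability at least $1-3kTe^{-\sqrt{qk}/4}$.*

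Take $m=K_0k$ for any fixed integer $K_0\ge1$. There is then $c=c(K_0)>0$ such that, for $\kappa\le e^{c\sqrt k}$, the method needs $\Omega(\kappa)$ iterations with probability $1-o(1)$ as $k\to\infty$. For a suitable $K_0$, Theorem 2 of LWP with $\tau=0$ asserts $O(1)$ iterations on this instance. Theorem 3 shows that an extra factor $\log k$ in the sketch size restores a condition-free linear rate.

Our lower bounds concern the update (2). They do not cover momentum, additional damping, or averaging of sketched Hessians. We also do not claim that the dependence on $\Delta$ and $\delta$ in Theorem 3 is optimal.

## 4. Adaptive Newton sketch

The adaptive method (Algorithm 2 of LWP) tests for progress and never checks whether the sketch is an embedding. One could therefore hope that it settles on a size well below the embedding threshold.

We need only two of its rules. Write $\widetilde\lambda^2=\nabla f^\top H_S^{-1}\nabla f$, and let $\eta_0,\nu_0\in(0,1)$ be the constants that LWP call $\eta,\nu$.

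1. The method stops only if $\widetilde\lambda^2\le\delta/d<1$.
2. If $\widetilde\lambda>\eta_0$ and the trial step lowers $f$ by less than $\nu_0$, it rejects the step and doubles the sketch size.

**Theorem 6 (Final size of the adaptive method).** *Let $k$ be large enough. For either embedding, there are an instance of Example 1 with $\kappa=4k^3/\nu_0$ and a starting point with the following property. For every initial sketch size and rate parameter, with probability at least $0.99$, the adaptive method neither moves nor stops until its sketch size exceeds $k^2/20$ for the SJLT, or $\frac1{12}k\log k$ for the SRHT.*

## A. Proof of main results

### A.1. Proof of Theorem 1

We reveal the columns of $S$ in order and forbid the values that come too close to a moving barrier. Lemma 3 then converts the cost of these restrictions into a probability bound.

Let $u_i^\top$ be the rows of $M$ and $\sigma_i$ the columns of $S$. Set $\eta=\varepsilon/3$ and $\varrho=k/(\eta^2m)$. We may assume that $\varrho\le1/4000$. Define
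$$B_i=\sum_{j\le i}\sigma_ju_j^\top,\qquad X_i=B_i^\top B_i-\sum_{j\le i}u_ju_j^\top,\qquad r_i=\frac{B_{i-1}^\top\sigma_i}\eta,\qquad V_i=\frac{B_{i-1}^\top B_{i-1}}{\eta^2m}.$$
Then $X_n=M^\top(S^\top S-I)M$. Since $\|\sigma_i\|=1$, we have $X_i-X_{i-1}=\eta E_i$ with $E_i=u_ir_i^\top+r_iu_i^\top$. Given the past, $r_i$ has covariance $V_i$.

Starting from $Y_0^\pm=I$, set
$$\ell_i=\sum_\pm u_i^\top(Y_{i-1}^\pm+u_iu_i^\top)^{-1}u_i,\qquad P_i=u_iu_i^\top+8\ell_iV_i,$$
$$R_i^\pm=(Y_{i-1}^\pm+P_i)^{-1},\qquad Y_i^\pm=Y_{i-1}^\pm+P_i\pm E_i=I+\sum_{j\le i}P_j\pm\frac{X_i}\eta.$$
The quantities $\ell_i$, $P_i$ and $R_i^\pm$ do not depend on $\sigma_i$.

**One step.** Suppose that $Y_{i-1}^\pm\succ0$, so that $\ell_i\le2$. Suppose also that
$$\tau_i:=\sum_\pm\operatorname{tr}\big((Y_{i-1}^\pm)^{-1}V_i\big)\le\frac1{64}.$$
Under a new law $\mathbb Q$, draw $\sigma_i$ conditioned on
$$\ell_i\sum_\pm r_i^\top R_i^\pm r_i\le\frac1{16}.\tag{4}$$
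By Markov's inequality, the excluded values have probability $q_i\le16\ell_i\tau_i\le1/2$. Condition (4) is invariant under $\sigma_i\mapsto-\sigma_i$. Writing $\mathbb E_i$ for the $\mathbb Q$-expectation given the past, we get $\mathbb E_ir_i=0$ and $\mathbb E_ir_ir_i^\top\preceq2V_i$.

Fix a sign and write $R=R_i^\pm$. We have $u_i^\top Ru_i\le\ell_i$, so (4) gives $\|R^{1/2}E_iR^{1/2}\|\le1/2$. In particular, $Y_i^\pm\succ0$. Next,
$$E_iRE_i\preceq2(r_i^\top Rr_i)u_iu_i^\top+2(u_i^\top Ru_i)r_ir_i^\top,$$
and hence $\mathbb E_i[E_iRE_i]\preceq4\tau_iu_iu_i^\top+4\ell_iV_i\preceq P_i/2$. The inequality $(1+t)^{-1}\le1-t+2t^2$ for $|t|\le1/2$ now yields
$$\mathbb E_i(Y_i^\pm)^{-1}\preceq R+RP_iR\preceq(R^{-1}-P_i)^{-1}=(Y_{i-1}^\pm)^{-1}.\tag{5}$$

**The potential.** Let $\Psi_i$ be the sum of
$$\Psi_i^{(1)}=4k+\sum_\pm\operatorname{tr}\big((Y_i^\pm)^{-1}-I\big),\qquad\Psi_i^{(2)}=\|B_i\|_F^2+\sum_{j>i}\|u_j\|^2,$$
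$$\Psi_i^{(3)}=\sum_{j\le i}\ell_j+\sum_{j>i}\sum_\pm u_j^\top(Y_i^\pm)^{-1}u_j.$$
Then $\Psi_0\le7k$. During a step as above, none of the three terms increases in expectation. This follows from (5), from $\mathbb E_ir_i=0$, and from $\ell_i\le\sum_\pm u_i^\top(Y_{i-1}^\pm)^{-1}u_i$.

We stop at the first $i$ with $\Psi_i>14k$. After that time, $\mathbb Q$ draws the columns from their original law. We claim that, up to and including the stopping time, every step is well defined and
$$Y_i^\pm\succ0,\qquad\Big\|\sum_{j\le i}P_j\Big\|\le2,\qquad\sum_{j\le i}\operatorname{tr}P_j\le2k.\tag{6}$$

We first record two consequences of (6). It gives $\|X_i\|\le3\eta=\varepsilon$, and hence $\|B_i\|^2\le2$. It also shows that the positive semidefinite matrices $G_i^\pm=(Y_i^\pm)^{-1}+Y_i^\pm-2I$ satisfy $\sum_\pm\operatorname{tr}G_i^\pm\le\Psi_i^{(1)}$. All three terms of $\Psi_i$ are therefore nonnegative.

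The claim holds at $i=0$. Assume (6) and $\Psi_j\le14k$ at all times $j<i$. Since $(Y_{i-1}^\pm)^{-1}\preceq2I+G_{i-1}^\pm$,
$$\tau_i\le\frac{4\Psi_{i-1}^{(2)}+2\Psi_{i-1}^{(1)}}{\eta^2m}\le56\varrho\le\frac1{64}.$$
Thus step $i$ is well defined and $Y_i^\pm\succ0$. Moreover, $\sum_{j\le i}\ell_j\le\Psi_{i-1}^{(3)}\le14k$. For $j\le i$ we have $\|V_j\|\le2\varrho/k$ and $\operatorname{tr}V_j\le14\varrho$. It follows that
$$\Big\|\sum_{j\le i}P_j\Big\|\le1+224\varrho\le2,\qquad\sum_{j\le i}\operatorname{tr}P_j\le(1+1568\varrho)k\le2k,$$
which proves the claim.

**Conclusion.** The stopped potential is a nonnegative supermartingale under $\mathbb Q$. By the maximal inequality, we never stop with probability at least $1/2$, and then $\|X_n\|\le\varepsilon$. Summing over the conditioned steps, we have on every path
$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_i\log\frac1{1-q_i}\le32\sum_i\ell_i\tau_i\le32\cdot14k\cdot56\varrho.$$
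Lemma 3 completes the proof. ∎

### A.2. Proof of Theorem 2

Here the danger is a direction that receives too few samples, so the tilt oversamples such directions. Set
$$\eta=\frac\varepsilon2,\qquad v(\xi)=\frac{u(\xi)}{\sqrt{\eta m}},\qquad V=\frac\Sigma{\eta m},\qquad\nu=\frac L{\eta m},\qquad p=\frac\eta{12\nu}=\frac{\eta^2m}{12L}.$$
Then $\|v\|^2\le\nu$, $\operatorname{tr}V\le\nu$ and $\|V\|\le\nu/L$. For $K(\varepsilon)$ large enough, we have $p\ge3$ and $\beta:=16p2^{-p}/\eta\le1$.

With $v_i=v(\xi_i)$ and $Y_0=I$, define
$$Y_i=Y_{i-1}-(1-\eta)V+v_iv_i^\top,\qquad\Psi_i=\operatorname{tr}(Y_i^{-p}-I)+pL/\eta.$$
Let $\psi(t)=t^{-p}-1+p(t-1)$, which is nonnegative for $t>0$. Since $\operatorname{tr}(Y_i-I)\le m\nu=L/\eta$, we have $\Psi_i\ge\operatorname{tr}\psi(Y_i)\ge0$ whenever $Y_i\succ0$. We stop at the first $i$ with $\Psi_i>2\Psi_0$, and use the original law afterwards.

**Few eigenvalues are small.** Suppose that $Y_{i-1}\succ0$ and $\Psi_{i-1}\le2\Psi_0$. For $0<t\le1/2$, we have $\psi(t)\ge t^{-p}/2\ge2^{p-3}t^{-2}$. The eigenvalues $t_j$ of $Y_{i-1}$ therefore satisfy
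$$\sum_{t_j\le1/2}t_j^{-2}\le\beta L.$$
Hence $\operatorname{tr}(Y_{i-1}^{-1}V)\le2\nu+\beta\nu\le1/2$, and so $V\preceq Y_{i-1}/2$. Consequently $Y_i\succ0$, and
$$R_i:=\big(Y_{i-1}-(1-\eta)V\big)^{-1}\preceq2Y_{i-1}^{-1}.$$
Let $G_i$ be the positive part of $R_i-4I$. By monotonicity of eigenvalues,
$$\operatorname{tr}G_i\le\beta L,\qquad\operatorname{tr}G_i^2\le4\beta L.\tag{7}$$

**The tilt.** Under $\mathbb Q$, draw $\xi_i$ with density $\rho_i=\chi_i/(1+q_i)$ relative to its original law, where
$$\chi_i(\xi)=1+p\,v(\xi)^\top G_iv(\xi),\qquad q_i=p\operatorname{tr}(G_iV)\le p\nu\beta\le\eta/12.$$
Write $h_i=v_i^\top R_iv_i$. Then $1+ph_i\le\chi_i(\xi_i)+4p\nu\le(1+\eta/3)\chi_i(\xi_i)$. With $\mathbb E_i$ as in Section A.1,
$$\mathbb E_i\frac{v_iv_i^\top}{1+ph_i}\succeq\frac V{(1+\eta/3)(1+\eta/12)}\succeq(1-\eta)V.\tag{8}$$

Let $\tilde v=R_i^{1/2}v_i$, so that $Y_i^{-1}=R_i^{1/2}(I+\tilde v\tilde v^\top)^{-1}R_i^{1/2}$. Fact (b) and the inequality $(1+h_i)^p\ge1+ph_i$ give
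$$\operatorname{tr}Y_i^{-p}\le\operatorname{tr}\big(R_i^p(I+\tilde v\tilde v^\top)^{-p}\big)\le\operatorname{tr}R_i^p-\frac{p\,v_i^\top R_i^{p+1}v_i}{1+ph_i}.$$
By (8) and the convexity of $Y\mapsto\operatorname{tr}Y^{-p}$,
$$\mathbb E_i\operatorname{tr}Y_i^{-p}\le\operatorname{tr}R_i^p-p(1-\eta)\operatorname{tr}(R_i^{p+1}V)\le\operatorname{tr}Y_{i-1}^{-p}.$$
The stopped potential is thus a nonnegative supermartingale. With $\mathbb Q$-probability at least $1/2$, we never stop. Then $Y_m\succ0$, which gives
$$\frac1m\sum_iu(\xi_i)u(\xi_i)^\top\succeq(1-\eta)\Sigma-\eta I\succeq\Sigma-\varepsilon I.$$

**The marginals barely change.** The Sherman–Morrison formula and (8) give
$$\mathbb E_iY_i^{-1}\preceq R_i-(1-\eta)R_iVR_i\preceq Y_{i-1}^{-1}.$$
The stopped inverse therefore has $\mathbb Q$-mean at most $I$. Since $G_i\preceq2Y_{i-1}^{-1}$, every fixed value $\xi$ satisfies $\mathbb E_{\mathbb Q}\rho_i(\xi)\le1+2p\nu\le2$. Hence $\mathbb E_{\mathbb Q}\varphi(\xi_i)\le2\,\mathbb E\varphi(\xi)$. By Markov's inequality, the second conclusion fails with $\mathbb Q$-probability at most $1/4$. Both conclusions thus hold with $\mathbb Q$-probability at least $1/4$.

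**The cost.** We have $\rho_i\le\chi_i$, $\log\rho_i\le\chi_i-1$ and $(v^\top G_iv)^2\le\nu\,v^\top G_i^2v$. Together with (7), these give
$$\mathbb E_i\log\rho_i(\xi_i)\le q_i+p^2\nu\operatorname{tr}(G_i^2V)\le2p\nu\beta.$$
Thus $\mathrm{KL}(\mathbb Q\|\mathbb P)\le2mp\nu\beta=32p^22^{-p}L/\eta^2\le K(\varepsilon)Le^{-p/2}$. Lemma 3 completes the proof. ∎

### A.3. Proof of Lemma 1

**(SJLT).** Apply Theorem 1 with $\varepsilon=1/2$.

**(SRHT).** Let $\bar u_j^\top$ be the rows of $\sqrt n\,W_nDM$. Then
$$\frac1n\sum_{j=1}^n\bar u_j\bar u_j^\top=M^\top M,\qquad M^\top S^\top SM=\frac1m\sum_{i=1}^m\bar u_{\xi_i}\bar u_{\xi_i}^\top,$$
where the indices $\xi_i$ are independent and uniform.

Each $\bar u_j$ is distributed as $M^\top$ times a uniform sign vector. So $\|\bar u_j\|^2$ has mean $k_0\le k$ and variance at most $2\|MM^\top\|_F^2\le2k$. Set $L=64k$ and $u(j)=\bar u_j\mathbf 1\{\|\bar u_j\|^2\le L\}$, and let $\Sigma=\frac1n\sum_ju(j)u(j)^\top\preceq M^\top M$. Since $t\mathbf 1\{t>L\}\le4(t-k_0)^2/L$,
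$$\mathbb E_D\operatorname{tr}(M^\top M-\Sigma)\le8k/L=1/8.$$
With probability at least $1/2$, we therefore have $\Sigma\succeq M^\top M-I/4$.

For each such $D$, apply Theorem 2 with $\varepsilon=1/4$ and $\varphi(j)=\langle y,\bar u_j\rangle^2$, whose mean is at most one. Its two conclusions give $C_S\succeq I/2$ and $y^\top C_Sy\le9$. ∎

### A.4. Proof of Theorem 3

Backtracking never increases $f$, so $d_\mu(x_t)\le k$ for all $t$. At an iterate $x\ne x^*$, let
$$\lambda=\|H^{-1/2}\nabla f\|,\qquad y=H^{-1/2}\nabla f/\lambda,\qquad v=-H_S^{-1}\nabla f.$$
The vector $y$ is determined before $S$ is drawn. On $\mathcal G_{x,y}$,
$$\widetilde\lambda^2=\lambda^2y^\top C_S^{-1}y\ge\frac{\lambda^2}{y^\top C_Sy}\ge\frac{\lambda^2}9,\qquad v^\top Hv=\lambda^2y^\top C_S^{-2}y\le2\widetilde\lambda^2.$$
By Fact (a), $f(x+sv)\le f(x)-s\widetilde\lambda^2/2$ for all $0\le s\le\frac14\min\{1,1/\widetilde\lambda\}$. Backtracking therefore lowers $f$ by at least
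$$\frac{ab}4\min\{\widetilde\lambda,\widetilde\lambda^2\}\ge\frac{ab}{36}\min\{1,\lambda^2\}\ge\frac{ab}{80}\min\{1,f(x)-f(x^*)\},$$
where the last inequality uses Fact (a) again.

Hence $O((\Delta+\log(1/\delta))/(ab))$ such iterations suffice. By Lemma 1, the expected wait for each one is at most $1/p(k,m)$. ∎

### A.5. Proof of Lemma 2

Let the sketch have $j\le m$ rows. If $m\le k/2$, then $j<h$ and $Z$ is singular.

**(SJLT).** The nonzero eigenvalues of $Z$ are the nonzero numbers of columns of $SU$ hashed to each row, so they are at least one. The matrix is nonsingular only if no two columns collide. This has probability
$$\prod_{i<k}(1-i/j)_+\le e^{-k(k-1)/(2j)}\le e^{-k^2/(4m)}.$$

**(SRHT).** We have $W_nDU=(W_hD')\otimes(r^{-1/2}\mathbf 1_r)$, where $D'$ is an $h\times h$ diagonal matrix of uniform signs. The rows thus form $h$ classes of $r$ equal rows. Let $o_1^\top,\dots,o_h^\top$ be the orthonormal rows of $W_hD'$, and let $N_c$ count the samples in class $c$. Then
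$$Z=\frac hj\sum_{c=1}^hN_c\,o_co_c^\top,\tag{9}$$
which gives the eigenvalue bound.

Since $n\ge2m$ and $h\ge4$, we have $\mathbb P(N_c=0)\ge(1-2/h)^m\ge e^{-3m/h}$, with or without replacement. By Fact (c), all classes are sampled with probability at most $\exp(-he^{-3m/h})$. It remains to use $h>k/2$. ∎

### A.6. Proof of Theorem 4

We choose $w_0$ so that no sequence of small steps can make $w_t$ nearly orthogonal to $\ker Z_t$. This forces the next step to be small as well.

**Choice of $\theta$.** Let $u=(2km\Gamma T)^{-KT}$. The grid cuts $[u,2u]$ into at most $\Gamma+1$ intervals. Let $\theta$ be the midpoint of the longest one. Then $|1-s/\theta|\ge1/(8\Gamma)$ for all $s\in\mathcal B$.

On the range of $Z$, the eigenvalues of $\theta I+(1-\theta)Z$ are at least $1/m\ge2\sqrt\theta$, by Lemma 2. So for $s\in\mathcal B\cap[0,\sqrt\theta]$, all singular values of $F(s,Z)$ lie in $[1/(8\Gamma),1/\theta]$.

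Round such a step to zero if it is below $\theta^{T+2}$. This leaves at most
$$J=1+\Gamma\lceil(T+2)\log_2(1/\theta)\rceil$$
possible values. Rounding changes one factor $F$ by at most $\theta^{T+1}$ in norm. It therefore changes a product of at most $T$ factors by at most $T\theta^2\le\theta$.

**Choice of $w_0$.** Draw independent sketches $S_{t,j}$ of size $j$, for all $t<T$ and $j\le m$. The sketches of any admissible run have the same law as $(S_{t,m_t})_{t<T}$. For each singular $Z_{t,j}$, fix a unit null vector $o_{t,j}$. Consider all vectors
$$F(s_0,Z_{0,j_0})\cdots F(s_{t-1},Z_{t-1,j_{t-1}})\,o_{t,j_t}\tag{10}$$
with $t<T$, arbitrary sizes, and rounded steps at most $\sqrt\theta$. There are at most $T(mJ)^T$ of them, and each has norm at least $(8\Gamma)^{-T}$.

Let $w_0$ be uniform on the unit sphere of $\mathbb R^h$. For a unit vector $o$, we have $\mathbb P(|\langle o,w_0\rangle|\le\gamma)\le\gamma\sqrt h$. So the probability that some vector (10) has inner product at most $8\sqrt\theta$ with $w_0$, in absolute value, is at most
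$$8T\sqrt{k\theta}\,(8\Gamma mJ)^T\le0.01.$$
The last inequality holds for a large universal $K$, because $J\le K(2km\Gamma T)^4$. By Fubini's theorem, the same bound holds for some fixed $w_0$, with probability taken over the sketches only. Fix this $w_0$ and set $z_0=3/\sqrt\theta$, so that $f(x_0)=5$.

**All steps are small.** By Lemma 2, the matrices $Z_0,\dots,Z_{T-1}$ used in the run are all singular, except with probability at most $T\pi(k,m)$. Assume this, and assume that all the inner products above exceed $8\sqrt\theta$ in absolute value.

Suppose that $s_0,\dots,s_{t-1}\le\sqrt\theta$, and let $o=o_{t,m_t}$. The factors $F$ are symmetric, so (3) and the rounding estimate give $|\langle o,w_t\rangle|\ge8\sqrt\theta-\theta\ge7\sqrt\theta$. Since $f(x_{t+1})\le5$,
$$\sqrt{10}\ge\|w_{t+1}\|\ge|1-s_t/\theta|\,|\langle o,w_t\rangle|\ge7\sqrt\theta\,|1-s_t/\theta|.$$
Hence $s_t\le\theta+\sqrt{10\theta}/7\le\sqrt\theta$. By induction, this holds for every $t<T$. Therefore
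$$f(x_t)\ge\tfrac\theta2z_t^2\ge\tfrac92(1-T\sqrt\theta)^2>\tfrac52\qquad\text{for all }t\le T.$$
Finally, (3) is linear and $f$ is homogeneous, so we may rescale $x_0$ to make $\Delta=1$. ∎

### A.7. Proof of Corollary 1

The upper bounds are Theorem 3 with $\delta=1/2$.

For the lower bounds, write $\pi=\pi(k,m)$. If $\pi=0$, Theorem 4 gives $T^*=\infty$. If $\pi>1/4$, then $T^*\ge1\ge1/(6\pi)$. Otherwise, apply Theorem 4 with $T=\lfloor1/(4\pi)\rfloor$ to get $T^*\ge0.74(T+1)\ge1/(6\pi)$.

These lower bounds hold for every $m$. Thus $T^*\le T$ requires $m>k/2$. It also requires
$$m\ge\frac{k^2}{4\log(6T)}\quad\text{for the SJLT},\qquad m\ge\frac k6\log\frac k{2\log(6T)}\quad\text{for the SRHT}.$$
Conversely, a large constant multiple of the size in Table 1 makes the upper bound at most $K\sqrt T\le T$. ∎

### A.8. Proof of Theorem 5

**Each sketch misses part of $w_t$.** Condition on the past, suppose that $w=w_t\ne0$, and let $P$ be the orthogonal projector onto $\ker Z_t$. In (9), each $o_c$ is a uniform sign vector divided by $\sqrt k$. Set $\gamma=\frac12\sqrt{q/k}$. By Hoeffding's inequality, the weights $\langle o_c,w\rangle^2/\|w\|^2$ are all at most $\gamma$, except with probability $2ke^{-\sqrt{qk}/4}$. These weights sum to one.

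The row sampling is independent of the weights. It misses each class with probability at least $q$. Since $m_t\ge k$, it hits each class with probability at least $1/2$. Two applications of Fact (c) give
$$\|Pw\|^2\ge\tfrac q2\|w\|^2,\qquad\|(I-P)w\|^2\ge\tfrac14\|w\|^2,\tag{11}$$
with total failure probability at most $3ke^{-\sqrt{qk}/4}$. By a union bound, we may assume (11) for all $t<T$.

**An invariant.** Set
$$\omega_t=\frac{\|w_t\|^2}\theta,\qquad\zeta_t=\theta z_t^2,\qquad\omega_*=\frac{b\sqrt q}{100},\qquad\bar s=\frac{800\,\theta}{bq^{3/2}}.$$
The assumption on $T$ gives $T\bar s\le\sqrt q/10$ and $\theta\le\omega_*$. It also gives $\bar s\,m/k\le1/2$, because $\sqrt q\,m/k\le1$. We prove by induction that $\omega_t\ge\omega_*$ and $s_t\le\bar s$. Initially, $\omega_0=1$.

Suppose that $\omega_t\ge\omega_*$ and that all earlier steps are at most $\bar s$. Then $\zeta_t\in[0.81,1]$. With $C=\theta I+(1-\theta)Z_t$, the exact line-search step is
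$$s^{\rm ex}=\frac{w^\top C^{-1}w+\zeta_t}{w^\top C^{-2}w+\zeta_t}.$$
We have $w^\top C^{-1}w\le\omega_t$. By (11), we also have $q\omega_t/(2\theta)\le w^\top C^{-2}w\le\omega_t/\theta$. Hence
$$\frac\theta{3\omega_t}\le s^{\rm ex}\le\frac{4\theta}{q\omega_*}=\frac{\bar s}2.$$
On a quadratic, the backtracking test is equivalent to $s\le2(1-a)s^{\rm ex}$. Since $\bar s<1$, both line searches return $s_t\in[bs^{\rm ex},2s^{\rm ex}]$. In particular, $s_t\le\bar s$. To bound $\omega_{t+1}$, we distinguish two cases.

- Suppose that $\omega_t\ge16\omega_*$. On the range of $Z_t$, the eigenvalues of $C$ are at least $k/m$, so those of $F(s_t,Z_t)$ are at least $1/2$. By (11), $\omega_{t+1}\ge\omega_t/16\ge\omega_*$.
- Suppose that $\omega_t<16\omega_*$. Then $s_t/\theta\ge b/(3\omega_t)\ge2$, so $|1-s_t/\theta|\ge b/(6\omega_t)$. By (11), $\omega_{t+1}\ge b^2q/(72\omega_t)\ge\omega_*$.

This completes the induction. For every $t\le T$, we obtain $f(x_t)\ge\zeta_t/2>0.4>f(x_0)/2$. ∎

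### A.9. Proof of Theorem 6

Take $\theta=\nu_0/(4k^3)$, $z_0=0$ and $\|w_0\|^2=\nu_0$. The gap is $\nu_0/2$, so no step can lower $f$ by $\nu_0$.

For the SJLT, choose $w_0$ proportional to $(1,2,\dots,k)$. A singular $Z$ has a null vector $o=(e_i\pm e_j)/\sqrt2$ with $i\ne j$. For the SRHT, choose $w_0$ proportional to $e_1$. By (9), a singular $Z$ has a unit null vector $o$ with entries $\pm h^{-1/2}$.

In both cases, $\langle o,w_0\rangle^2\ge\nu_0/(2k^3)$. A singular sketch at $x_0$ therefore gives $\widetilde\lambda^2\ge\langle o,w_0\rangle^2/\theta\ge2$. The method then rejects the step and doubles the sketch size.

It remains to sum the bounds of Lemma 2 over the successive sizes up to the stated threshold. For the SJLT, the sum is at most $\sum_{j\ge0}e^{-5\cdot2^j}<0.01$. For the SRHT, it is $O(e^{-\sqrt k/2}\log k)$, which is below $0.01$ for large $k$. ∎

## B. Auxiliary results

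**Lemma 3 (Change of measure).** *If $\mathbb Q(\mathcal E)\ge1/4$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\Lambda$, then $\mathbb P(\mathcal E)\ge e^{-4\Lambda}/16$.*

*Proof.* The data-processing inequality gives $\Lambda\ge\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$. Rearranging yields the claim. ∎

We also use the following standard facts.

**(a) Self-concordance** (Boyd & Vandenberghe, 2004, §9.6). Let $H=\nabla^2f(x)$. If $v^\top Hv\le1/4$, then $f(x+v)\le f(x)+\nabla f(x)^\top v+v^\top Hv$. If $\lambda=\|H^{-1/2}\nabla f(x)\|\le0.68$, then $f(x)-f(x^*)\le\lambda^2$.

**(b) Lieb–Thirring inequality** (Bhatia, 1997, §IX.2). For $X,Y\succeq0$ and $p\ge1$, we have $\operatorname{tr}(X^{1/2}YX^{1/2})^p\le\operatorname{tr}(X^pY^p)$.

**(c) Negative association** (Joag-Dev & Proschan, 1983; Dubhashi & Ranjan, 1998). The class counts $N_c$ of a uniform sample, with or without replacement, are negatively associated. Hence $\mathbb P(N_c\ge1\text{ for all }c)\le\prod_c\mathbb P(N_c\ge1)$. Moreover, let $X=\sum_c\phi_c(N_c)$, where the $\phi_c$ take values in $[0,\gamma]$ and are all nondecreasing or all nonincreasing. Then $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8\gamma)}$.
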